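# An Extremal Property of Derivative Observations for Totally Positive Gaussian Process Models on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Stein studied the maximum likelihood estimator (MLE) of the scale parameter of the squared exponential covariance function when a monomial is observed on a regular grid or through its derivatives at zero. We ask whether the derivative design is extremal among all designs. Suppose that the response and its first $n$ derivatives are nonnegative on an interval. We prove that, for every fixed range, any $n$ observations in the interval give an MLE at least as large as the one based on the value and first $n-1$ derivatives at the left endpoint. The reason is that the best linear predictor never overshoots such a response to the right of the data. Both results extend to totally positive covariance functions, including half-integer Matérn functions; the first requires that the derivatives of the process exist. For the squared exponential function, we deduce that any $n$ distinct points on the line have effective sample size greater than $\sqrt{(2n-1)/\pi}$, and we find the exact infimum. We also obtain sharp extrapolation bounds for these responses and show that no finite range extrapolates them better than the interpolating polynomial. Versions with a nugget effect and for product designs are given.

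**Key words.** computer experiment, best linear prediction, effective sample size, squared exponential covariance function, total positivity

**AMS subject classifications.** 62M30, 60G15, 41A05

## 1. Introduction

A standard way to emulate a deterministic computer model is to treat its response $f$ as a mean zero Gaussian process with covariance $\theta_0K(x-y)$. For smooth responses, a popular choice of $K$ is the squared exponential function

$$K(h)=e^{-h^2/\theta_1}.\tag{1.1}$$

Here $\theta_0$ is the scale parameter and $\theta_1$ the range parameter. For a given range, the data affect the width of a prediction interval only through the estimate of $\theta_0$.

Xu and Stein [15] examined the MLE $\hat\theta_0$ for $f(x)=x^p$ with $\theta_1$ fixed. For the observations $f(0),f'(0),\dots,f^{(n-1)}(0)$ they proved

$$\hat\theta_0\sim C(p)\,n^{p-1/2},\qquad C(p)=\frac{\theta_1^p}{\sqrt{2\pi}\,2^p(p+1/2)}.\tag{1.2}$$

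They conjectured the same behavior for a regular grid on $[0,1]$. Their partial results rest on two monotonicity calculations [15, Lemmas A.5 and A.6]. These imply that the grid gives at least as large an estimate as the derivatives when $p=0$, and when $p=1$ and $n$ is large. Both calculations use the closed form Cholesky factor of [9], which requires equal spacing.

In this article, we ask whether these two inequalities are instances of an extremal property: *do the derivatives at zero give the smallest scale estimate among all designs of size $n$ in $[0,\infty)$?* The answer is yes, for every $n$, $p$, and $\theta_1$. For $p=0$ this says that coalescing points form the worst design for estimating the mean of the process. That may sound inevitable, but it is false for some smooth, positive covariance functions (section 4.3).

Several earlier results are related. Scale estimation for deterministic responses under finitely smooth covariances is studied in [8], and range estimation under (1.1) in [12]. Polynomials do not belong to the reproducing kernel Hilbert space (RKHS) of (1.1) [10], and [2] extends this fact to other covariances through best linear estimation from derivatives. For arbitrary designs under (1.1), [7] bounds the prediction variance and [16] proves convergence of the predictor for sufficiently analytic responses. For one-step prediction on a regular grid, the prediction error of a constant is positive because the zeros of Szegő polynomials lie inside the unit circle [4]. To our knowledge, neither the sign theorem nor the comparison below was known for irregular designs.

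Our proof differentiates with respect to the design points and reads off signs from total positivity, as is classical for optimal quadrature [1, 6]. The additional idea is to sum these derivatives using stationarity, which permits an induction from $f$ to $f'$.

Section 2 determines the sign of the extrapolation error. Section 3 compares an arbitrary design with the derivative design and gives explicit bounds under (1.1). Section 4 treats the nugget effect and higher dimensions. The range is fixed throughout, and the proofs are collected in the appendix.

## 2. Irregularly spaced observations

We call a correlation function $K$ on the line *totally positive* if its spectral density is proportional to

$$e^{-\alpha_0\omega^2}\prod_{j\ge1}(1+\alpha_j\omega^2)^{-1},\qquad \alpha_j\ge0,\quad 0<\sum_{j\ge0}\alpha_j<\infty .\tag{2.1}$$

By a theorem of Schoenberg [13], such a function satisfies $\det[K(s_i-t_j)]\ge0$ whenever $s_1<\dots<s_n$ and $t_1<\dots<t_n$. The class contains (1.1), the hyperbolic secant, and the Matérn functions of smoothness $1/2,3/2,5/2,\dots$.

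A *design* of size $n$ is a list $X=(x_1,\dots,x_n)$ of real numbers. If a point $z$ occurs $m$ times, we observe $f(z),\dots,f^{(m-1)}(z)$. We only consider designs for which the corresponding mean square derivatives exist, which is no restriction when $\alpha_0>0$.

Let $f_X$ be the vector of observations and $R_X$ its covariance matrix when $\theta_0=1$. This matrix is nonsingular because the spectral density is positive. Put $k_t(x)=K(x-t)$ and

$$Q_X(f,g)=f_X^TR_X^{-1}g_X .$$

The MLE of the scale and the best linear predictor at $t$ are then

$$\hat\theta_0(X)=\frac1nQ_X(f,f),\qquad \hat f_X(t)=Q_X(f,k_t).$$

For the empty design we set $Q_X=0$. The responses we consider form the class

$$\mathcal A_n[a,b]=\{f\in C^n[a,b]:\ f^{(j)}\ge0\text{ on }[a,b]\text{ for }0\le j\le n\}.$$

For $a=0$ it contains every monomial and every increasing exponential $e^{sx}$.

**Theorem 2.1.** *Let $K$ be totally positive, $f\in\mathcal A_n[a,b]$, and $a\le x_1\le\dots\le x_n<b$. With $X_j=(x_1,\dots,x_j)$,*

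$$0\le\hat f_{X_1}(b)\le\hat f_{X_2}(b)\le\dots\le\hat f_{X_n}(b)\le f(b).$$

*The last inequality is strict if $\alpha_0>0$ and $f(b)>0$.*

*Proof.* See section A.1. ■

Thus each new observation can only revise the forecast upward, and the forecast never passes the truth. Taking $f=1$, the extrapolation weights for distinct points always sum to a number in $[0,1]$. Under (1.1) this involves considerable cancellation, since the weights alternate in sign and are unbounded as the points approach one another.

For the squared exponential function more is true. We write $f[x_1,\dots,x_j]$ for a divided difference.

**Theorem 2.2.** *Let $K$ be given by (1.1), and let $x_1<\dots<x_n<x_{n+1}=b$ and $X=(x_1,\dots,x_n)$. There are numbers $\beta_0,\dots,\beta_n>0$, not depending on $f$, such that*

$$f(b)-\hat f_X(b)=\sum_{j=0}^n\beta_j\,f[x_1,\dots,x_{j+1}].\tag{2.2}$$

*If $f\in\mathcal A_n[x_1,b]$ and $P$ is the polynomial of degree less than $n$ that interpolates $f$ on $X$, then*

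$$\hat f_X(b)\le P(b)\le f(b).\tag{2.3}$$

*Proof.* See section A.2. ■

By (2.2), the inverse Cholesky factor of the covariance matrix of successive divided differences has nonnegative entries for every ordered design. For derivatives at zero, this property is visible in the explicit formula of [15, Proposition 3.2].

As $\theta_1\to\infty$, the predictor converges to $P$ [3]. Hence (2.3) shows that this limit is the best choice of range for extrapolating $f$.

The same limit shows that the class $\mathcal A_n$ cannot be enlarged. Suppose $f\in C^n[a,b]$ is never overshot to the right of the data, for any range and any design of size $0,\dots,n$. Then its divided differences of orders $0,\dots,n$ are nonnegative, so $f\in\mathcal A_n[a,b]$.

## 3. Comparison with derivatives at one point

Let $D_n=(a,\dots,a)$ be the design that observes $f(a),\dots,f^{(n-1)}(a)$. The following theorem answers the question of the introduction.

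**Theorem 3.1.** *Let $K$ be totally positive and suppose the process has $n-1$ mean square derivatives. If $f,g\in\mathcal A_n[a,b]$, then every design $X$ of size $n$ in $[a,b]$ satisfies*

$$Q_X(f,g)\ge Q_{D_n}(f,g)\ge0,\qquad \hat f_{D_n}(b)\le\hat f_X(b)\le f(b).$$

*In particular, $\hat\theta_0(X)\ge\hat\theta_0(D_n)$.*

*Proof.* See section A.3. ■

For the rest of this section, $K$ is given by (1.1) and $a=0$. The lower bounds in terms of $D_n$ are then explicit. They are sharp even among designs with distinct points, since $Q_X\to Q_{D_n}$ as all the points tend to zero.

**Corollary 3.2.** *Let $f(x)=x^p$ for an integer $p\ge0$, let $n>p$, and put $J=\lfloor(n-1-p)/2\rfloor$. For every design $X$ of size $n$ in $[0,\infty)$ and every $\theta_1>0$,*

$$\hat\theta_0(X)\ge\frac{\theta_1^p}{n}\sum_{j=0}^{J}\frac{(p+2j)!}{2^{p+2j}(j!)^2}.\tag{3.1}$$

*Consequently, $\liminf_{n\to\infty}n^{1/2-p}\hat\theta_0\ge C(p)$ along every sequence of such designs.*

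*Proof.* See section A.4. ■

For the regular grid, the last statement contains [15, Theorem 2.4] and is the lower half of [15, Conjecture 2.5]. We do not address the upper half, which cannot hold at this level of generality: for $p=0$ and widely separated points, $\hat\theta_0$ is close to 1.

The case $p=0$ has a second interpretation. If the process has an unknown constant mean, its best linear unbiased estimator has variance $\theta_0/Q_X(1,1)$. For distinct points, $Q_X(1,1)=\mathbf 1^TR_X^{-1}\mathbf 1$ is known as the effective sample size [14].

**Corollary 3.3.** *Let $n\ge1$ and $J=\lfloor(n-1)/2\rfloor$. For every design $X$ of size $n$ on the line and every $\theta_1>0$,*

$$Q_X(1,1)\ \ge\ M_n:=\frac{(2J+1)!!}{(2J)!!}\ >\ \sqrt{\frac{2n-1}{\pi}} .\tag{3.2}$$

*Equality holds on the left if and only if all the points coincide. Moreover, if $g$ belongs to the RKHS of (1.1), then the number of real solutions of $g(x)=1$, counted with multiplicity, is less than $\frac\pi2\|g\|^4+\frac12$. The constant $\pi/2$ cannot be reduced.*

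*Proof.* See section A.5. ■

So under (1.1), any $n$ distinct exact observations estimate the mean with variance less than $\theta_0\sqrt{\pi/(2n-1)}$, however they are placed and however strongly they are correlated. The bound on level crossings is a quantitative form of the fact that the RKHS contains no nonzero constant.

**Corollary 3.4.** *Let $f$ be a power series about zero with nonnegative coefficients that converges at $b>0$, and write $e^{x^2/\theta_1}f(x)=\sum_ja_jx^j$. For every design $X$ of size $n$ in $[0,b)$,*

$$0\le f(b)-\hat f_X(b)\le e^{-b^2/\theta_1}\sum_{j\ge n}a_jb^j .\tag{3.3}$$

*In particular, if $f(x)=x^p$ and $W$ is Poisson with mean $b^2/\theta_1$, then*

$$\Pr(2W<n-p)\le\hat f_X(b)/b^p\le1.\tag{3.4}$$

*Proof.* See section A.4. ■

The right side of (3.3) tends to zero and does not involve the locations of the points. The response need not lie in the RKHS, and it may even have a singularity at $b$.

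Xu and Stein suggested that $\hat\theta_0$ grows with $p$ because the fitted model takes the response to be nearly $x^p$ well beyond the data. Inequality (3.4) confirms this behavior of the predictor. For any designs in $[0,1]$ and any $\varepsilon\in(0,1)$, the relative error tends to zero uniformly over $1<b\le(1-\varepsilon)\sqrt{n\theta_1/2}$.

## 4. Extensions and counterexamples

### 4.1. Including a nugget effect

For distinct points and $\delta>0$, define $Q_{X,\delta}$ and $\hat f_{X,\delta}$ by replacing $R_X$ with $R_X+\delta I$. Let $\eta_1,\dots,\eta_n$ be the eigenvalues of $R_X$. Let $N$ be a sum of independent Bernoulli variables with success probabilities $\eta_i/(\eta_i+\delta)$. Its mean

$$\nu=\operatorname{tr}\{R_X(R_X+\delta I)^{-1}\}$$

is the usual effective number of degrees of freedom.

**Proposition 4.1.** *Let $K$ be totally positive, $f\in\mathcal A_n[a,b]$, and $X$ a set of $n$ distinct points in $[a,b)$. Then $0\le\hat f_{X,\delta}(b)\le f(b)$ for every $\delta>0$. Under (1.1), in addition,*

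$$Q_{X,\delta}(f,f)\ge E\,Q_{D_N}(f,f),\qquad \mathbf 1^T(R_X+\delta I)^{-1}\mathbf 1\ge\sqrt{\frac2\pi}\,\frac{\nu}{\sqrt{\nu+2}} .$$

*Proof.* See section A.6. ■

The sign of the extrapolation error therefore survives a nugget of any size, and (3.2) persists with the degrees of freedom playing the role of $n$.

### 4.2. Product designs

**Proposition 4.2.** *Consider the correlation function $\prod_{u=1}^de^{-h_u^2/\theta_u}$ and a design in $[0,1]^d$ that is a Cartesian product of designs of sizes $n_1,\dots,n_d$. Let $f$ be a power series with nonnegative coefficients that converges in a neighborhood of $[0,1]^d$. Then $\hat\theta_0$ is at least the estimate based on the partial derivatives $\partial_1^{j_1}\cdots\partial_d^{j_d}f(0)$, $0\le j_u<n_u$.*

*Proof.* See section A.7. ■

### 4.3. Two counterexamples

Total positivity cannot be replaced by positivity. Let

$$K(h)=e^{-\varepsilon h^2}(3+2\cos h)/5 .$$

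Its second and fourth spectral moments $m_2$ and $m_4$ both tend to $2/5$ as $\varepsilon\to0$, so

$$Q_{D_3}(1,1)=\frac{m_4}{m_4-m_2^2}\to\frac53 .$$

On $X=(0,2\pi,4\pi)$, the correlation matrix is that of $e^{-h^2}$ at the points $\sqrt\varepsilon X$. Hence $Q_X(1,1)\to M_3=3/2$, and $X$ is worse than the derivative design for small $\varepsilon$.

There is also no analogue of (3.2) for general designs in the plane. Take the correlation function $e^{-|h|^2/\theta_1}$. The function $e^{(\rho^2-|x|^2)/\theta_1}$ equals 1 on the circle $|x|=\rho$ and has squared RKHS norm $e^{2\rho^2/\theta_1}$. This number bounds the effective sample size of any number of points on that circle.

## 5. Conclusions

Derivatives at one point were introduced in [15] partly as a tractable counterpart of a fine grid. For totally positive covariances on the line and responses with nonnegative derivatives, we have shown that they are the extreme case among all designs, whenever they exist. At the left endpoint they give both the smallest scale estimate and the largest extrapolation error. The closed forms available for them under (1.1) thereby become sharp bounds for every design, sample size, and range.

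One natural question remains open. The proof of Theorem 3.1, together with reflection, shows that widening the first or last gap of a design never decreases the effective sample size. We have not been able to prove this for an interior gap. A positive answer would imply that, under (1.1), the effective sample size of every design is monotone in the range, as it is for regular grids by [15, Lemma A.5].

## Appendix A. Proofs of statements in sections 2–4

It suffices to prove Theorems 2.1 and 3.1 when $\alpha_0>0$. Indeed, if $\alpha_0=0$, multiply (2.1) by $e^{-\varepsilon\omega^2}$ and let $\varepsilon\to0$. All covariances involved converge by dominated convergence, and the limiting matrices are nonsingular, so the weak inequalities carry over. We therefore assume $\alpha_0>0$ in the lemmas and in sections A.1–A.5. In particular, $K$ is infinitely differentiable.

Let $z$ be a point of multiplicity $m$ in $X$. We use the following notation:

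- $X-z$ is $X$ with one copy of $z$ removed.
- $c_z(f)$ is the component of $R_X^{-1}f_X$ corresponding to the observation $f^{(m-1)}(z)$.
- $r_z(f)=(f-\hat f_X)^{(m)}(z)$.
- $\partial_z$ is the derivative as all $m$ copies of $z$ move together to the right.
- $\pi_X(t)=\prod_i(t-x_i)$.

Sums over $z$ run over the distinct points of $X$.

**Lemma A.1.** *Let $X$ have size $n$ and lie in $[a,b)$, and let $f,g\in C^n[a,b]$. In* (a), *it suffices that $f,g\in C^{n-1}[a,b]$.*

(a) *There is $v_z>0$, not depending on $f$ or $g$, such that*
$$c_z(f)=\frac{(f-\hat f_{X-z})^{(m-1)}(z)}{v_z},\qquad Q_X(f,g)=Q_{X-z}(f,g)+v_zc_z(f)c_z(g).$$

(b) $\partial_zQ_X(f,g)=c_z(f)r_z(g)+c_z(g)r_z(f)$.

(c) $\sum_zc_z(f)r_z(f)=Q_X(f,f')$.

(d) *The map $X\mapsto Q_X(f,g)$ is continuous on $[a,b]^n$.*

*Proof.* Part (a) is block inversion of $R_X$. The number $v_z$ is the conditional variance of the observation of order $m-1$ at $z$ given the others.

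For (b), let $c_{z,i}(f)$, $0\le i<m$, be the components of $R_X^{-1}f_X$ belonging to $z$. Differentiate $f_X^TR_X^{-1}g_X$, using $\partial(R^{-1})=-R^{-1}(\partial R)R^{-1}$. The matrix $\partial_zR_X$ is the sum of a term from differentiating the rows belonging to $z$ and a term from differentiating the columns. Hence

$$\partial_zQ_X(f,g)=\sum_{i<m}c_{z,i}(f)\,(g-\hat g_X)^{(i+1)}(z)+\sum_{i<m}c_{z,i}(g)\,(f-\hat f_X)^{(i+1)}(z).$$

The predictors reproduce the observations, so only the terms with $i=m-1$ remain.

Translating the whole design leaves $R_X$ unchanged. Thus $\sum_z\partial_zQ_X(f,f)=2Q_X(f,f')$, and (c) follows from (b).

Finally, $Q_X$ is unchanged if the observations are replaced by the divided differences $f[x_1],\dots,f[x_1,\dots,x_n]$, which are an invertible linear transformation of them. These divided differences and their nonsingular covariance matrix are continuous in $X$, also where points coincide. This gives (d). ■

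For lists $Y$ and $U$ of size $n$, let $\Delta_K(Y,U)$ be the determinant whose $(i,j)$th entry is the divided difference of $K(y-u)$ over $y_1,\dots,y_i$ and $u_1,\dots,u_j$. It is continuous on $\mathbb R^{2n}$, and

$$\det[K(y_i-u_j)]=V(Y)V(U)\Delta_K(Y,U),\qquad V(Y)=\prod_{i<j}(y_j-y_i).$$

The next lemma is the standard property of extended total positivity [5]. We include the short argument.

**Lemma A.2.** *$\Delta_K(Y,U)>0$ for all $Y,U\in\mathbb R^n$.*

*Proof.* First let $K=G$ be a squared exponential function. By Rolle's theorem, a nontrivial function $\sum_jq_j(y)e^{s_jy}$, with distinct real $s_j$ and real polynomials $q_j$ satisfying $\sum_j(\deg q_j+1)\le n$, has at most $n-1$ real zeros counted with multiplicity. Hence $\Delta_G$ never vanishes. It is positive when $Y=U$, and so it is positive everywhere.

In general, split $\alpha_0$ into three equal parts to write $K$ as a positive multiple of $G*H*G$, with $H$ again of the form (2.1). The continuous Cauchy–Binet formula shows that $\Delta_K(Y,U)$ is a positive multiple of

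$$\iint\Delta_G(Y,S)V(S)\,\det[H(s_i-t_j)]\,V(T)\Delta_G(T,U)\,dS\,dT,$$

where $S$ and $T$ run over strictly increasing lists. The integrand is continuous, nonnegative by Schoenberg's theorem, and positive when $S=T$. ■

Suppose $Y$ and $U$ each consist of $n$ distinct points. By Lemma A.2, every function has a unique interpolant on $Y$ from the span of $k_{u_1},\dots,k_{u_n}$. By the Schur complement formula, the error at $s$ in interpolating $k_t$ is

$$\pi_Y(s)\,\pi_U(t)\,\frac{\Delta_K((Y,s),(U,t))}{\Delta_K(Y,U)}.\tag{A.1}$$

When $Y=U=X$, this error is $(k_t-\widehat{(k_t)}_X)(s)$, and the formula extends to repeated points by continuity.

**Lemma A.3.** *If all points of $X$ are less than $b$, then $c_z(k_b)$ and $r_z(k_b)$ are nonzero and have the same sign. Both are positive if $z$ is the largest point of $X$.*

*Proof.* By (A.1), $r_z(k_b)$ has the sign of $\pi_X^{(m)}(z)$. By Lemma A.1(a) and (A.1) for $X-z$, the number $c_z(k_b)$ has the sign of $\pi_{X-z}^{(m-1)}(z)$. Both derivatives are positive multiples of $\prod_{x_i\ne z}(z-x_i)$. ■

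### A.1. Proof of Theorem 2.1

We prove the following statement by induction on $n$.

> $(S_n)$ For all $a<b$, all $f\in\mathcal A_n[a,b]$ with $f(b)>0$, and all designs $X$ of size $n$ in $[a,b)$, we have $\hat f_X(b)<f(b)$.

The statement $(S_0)$ is trivial.

We first record a consequence of $(S_j)$. Let $g\in\mathcal A_j[a,b]$ and $a\le z<b$. Let $Y$ be a design of size $j$ in $[a,z]$ in which $z$ has multiplicity $\mu\ge0$. For $z<x\le b$, apply $(S_j)$ on $[a,x]$ to $g+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $g(x)-\hat g_Y(x)\ge0$. The derivatives of $g-\hat g_Y$ of order less than $\mu$ vanish at $z$, so Taylor's theorem yields

$$(g-\hat g_Y)^{(\mu)}(z)\ge0.\tag{A.2}$$

Now assume $(S_0),\dots,(S_{n-1})$. For an ordered design $X$ of size $n$ in $[a,b)$, let $\ell_j(g)$ be the coefficient $c_{x_j}(g)$ computed for the design $X_j$. Applying Lemma A.1(a) repeatedly gives

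$$Q_X(g,h)=\sum_{j=1}^nv_j\,\ell_j(g)\,\ell_j(h),\qquad v_j>0.\tag{A.3}$$

By Lemma A.1(a) and (A.2), $\ell_j(g)\ge0$ for all $j\le n$ and all $g\in\mathcal A_{n-1}[a,b]$. If $f\in\mathcal A_n[a,b]$, then both $f$ and $f'$ lie in $\mathcal A_{n-1}[a,b]$. Therefore

$$Q_X(f,f')\ge0\quad\text{for every design $X$ of size $n$ in }[a,b).\tag{A.4}$$

Suppose that $(S_n)$ fails for $f$, and write $k=k_b$. By Lemma A.1(d), $\hat f_X(b)=Q_X(f,k)$ attains a maximum over $X\in[a,b]^n$. Every design containing $b$ gives the value $f(b)$, while by assumption some design in $[a,b)$ gives at least $f(b)$. We may thus choose a maximizer $X$ in $[a,b)$, and it satisfies $Q_X(f,k)\ge f(b)$.

Fix a point $z$ of $X$. By $(S_{n-1})$,

$$Q_{X-z}(f,k)<f(b)\le Q_X(f,k),$$

so Lemma A.1(a) gives $c_z(f)c_z(k)>0$. Together with Lemma A.3, this shows that $c_z(f)$, $c_z(k)$, and $r_z(k)$ are nonzero and have a common sign.

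Moving $z$ to the right cannot increase $Q_X(f,k)$. By Lemma A.1(b),

$$c_z(f)r_z(k)+c_z(k)r_z(f)\le0 .$$

The first term is positive, so $c_z(k)r_z(f)<0$, and hence $c_z(f)r_z(f)<0$.

This holds at every point $z$ of $X$. Lemma A.1(c) now gives $Q_X(f,f')<0$, contradicting (A.4). Thus $(S_n)$ holds.

The weak inequality $\hat f_X(b)\le f(b)$ follows for all $f\in\mathcal A_n[a,b]$ by considering $f+\varepsilon$. Finally, $\ell_j(k)>0$ by Lemma A.3, so

$$\hat f_{X_j}(b)-\hat f_{X_{j-1}}(b)=v_j\ell_j(f)\ell_j(k)\ge0 .$$

This gives the remaining inequalities. ■

### A.2. Proof of Theorem 2.2

Call a pair $(U,Y)$ of strictly increasing lists of size $n$ *admissible* if $u_j\le y_j<b$ for all $j$. By Lemma A.2, there is a unique functional of the form

$$\lambda_{U,Y}(h)=h(b)-\sum_jw_jh(y_j)$$

that annihilates $k_{u_1},\dots,k_{u_n}$. In particular, $\lambda_{X,X}(f)=f(b)-\hat f_X(b)$. By (A.1), the function $\psi(t)=\lambda_{U,Y}(k_t)$ is $\pi_U(t)$ times a positive function.

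**Lemma A.4.** *$\lambda_{U,Y}(1)>0$ for every admissible pair.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $Y$ and write $\Phi(U)=\lambda_{U,Y}(1)$. Then $\Phi(U)=1-g(b)$, where $g=\sum_ic_ik_{u_i}$ equals 1 on $Y$.

The derivative of $g$ with respect to $u_j$ vanishes on $Y$, so its value at $b$ equals its image under $\lambda_{U,Y}$. Since $\lambda_{U,Y}$ annihilates each $k_{u_i}$, we obtain

$$\frac{\partial\Phi}{\partial u_j}=-c_j\psi'(u_j).$$

Let $\tilde\lambda$ and $\tilde\psi$ belong to the admissible pair obtained by deleting $u_j$ and $y_j$. Because $1-g$ vanishes on $Y$,

$$\Phi(U)=\tilde\lambda(1-g)=\tilde\lambda(1)-c_j\tilde\psi(u_j).$$

Here $\tilde\lambda(1)>0$ by induction, and both $\tilde\psi(u_j)$ and $\psi'(u_j)$ have sign $(-1)^{n-j}$. Consequently, at any admissible $U$ with $\Phi(U)\le0$, every partial derivative of $\Phi$ is negative.

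Theorem 2.1 gives $\Phi(Y)>0$. Suppose $\Phi(U)\le0$ for some admissible $U\ne Y$, and put $\phi(t)=\Phi((1-t)U+tY)$. All lists on this segment are admissible, and $\phi'(t)<0$ whenever $\phi(t)\le0$. The minimum of $\phi$ on $[0,1]$ is nonpositive, so it can only be attained at $t=1$. This contradicts $\Phi(Y)>0$. ■

We now use the special form of (1.1). It gives

$$\frac{d}{dt}\,\frac{\psi(t)}{k_t(y_1)}=\frac{2}{\theta_1}\,\frac{\lambda_{U,Y}\big((\,\cdot-y_1)k_t\big)}{k_t(y_1)} .$$

By Rolle's theorem, the right side vanishes at points $u_j'\in(u_j,u_{j+1})$, $1\le j<n$. These points and $Y'=(y_2,\dots,y_n)$ form an admissible pair $(U',Y')$. By uniqueness,

$$\lambda_{U,Y}\big((\,\cdot-y_1)h\big)=(b-y_1)\,\lambda_{U',Y'}(h)\quad\text{for all }h.$$

Start from $U=Y=X$ and apply this identity $j$ times. Lemma A.4 then gives

$$\beta_j:=\lambda_{X,X}(\pi_{X_j})>0,\qquad 0\le j\le n.$$

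Newton's interpolation formula on $x_1,\dots,x_{n+1}$ now yields (2.2).

If $f\in\mathcal A_n[x_1,b]$, all divided differences in (2.2) are nonnegative. The terms with $j<n$ sum to $\lambda_{X,X}(P)=P(b)-\hat f_X(b)$, and the last term is $f(b)-P(b)$. This proves (2.3). ■

### A.3. Proof of Theorem 3.1

By Lemma A.1(d), we may assume that $X$ lies in $[a,b)$. Let $z$ be its largest point.

Inequality (A.2) with $Y=X-z$ gives $c_z(f)\ge0$, and with $Y=X$ it gives $r_z(f)\ge0$. The same holds for $g$, and it holds for $k_b$ by Lemma A.3. Hence, by Lemma A.1(b),

$$\partial_zQ_X(f,g)\ge0,\qquad \partial_zQ_X(f,k_b)\ge0.\tag{A.5}$$

Move all copies of $z$ to the left until they meet the next point of the design. Then move the enlarged group to the left, and continue until all points are at $a$. By (A.5) and continuity, neither $Q_X(f,g)$ nor $\hat f_X(b)$ increases along this path, which ends at $D_n$.

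The remaining inequalities $Q_{D_n}(f,g)\ge0$ and $\hat f_X(b)\le f(b)$ follow from (A.3) and Theorem 2.1. ■

### A.4. Proofs of Corollaries 3.2 and 3.4

Under (1.1) and with $\theta_0=1$, the process can be written as

$$e^{-x^2/\theta_1}\sum_{j\ge0}\xi_j\,\frac{(2/\theta_1)^{j/2}}{\sqrt{j!}}\,x^j ,$$

with independent standard normal $\xi_j$. Observing it on $D_n$ is equivalent to observing $\xi_0,\dots,\xi_{n-1}$. If $a_j$ are the Taylor coefficients of $e^{x^2/\theta_1}f(x)$, it follows that

$$Q_{D_n}(f,f)=\sum_{j<n}j!\,(\theta_1/2)^ja_j^2,\qquad \hat f_{D_n}(b)=e^{-b^2/\theta_1}\sum_{j<n}a_jb^j .\tag{A.6}$$

For $f(x)=x^p$, the nonzero coefficients are $a_{p+2j}=\theta_1^{-j}/j!$. Theorem 3.1 and (A.6) then give (3.1) and (3.4). The limit inferior in Corollary 3.2 follows from (1.2), which is [15, Theorem 3.3].

They also give (3.3) for polynomials with nonnegative coefficients. For a general series, pass to the limit along its partial sums, which converge at $b$ and converge with all derivatives on $[0,b)$. ■

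### A.5. Proof of Corollary 3.3

By stationarity we may assume that $X$ lies in $[0,\infty)$. The first inequality in (3.2) is then (3.1) with $p=0$, since induction on $J$ gives

$$s_J:=\sum_{j=0}^J\binom{2j}{j}4^{-j}=\frac{(2J+1)!!}{(2J)!!}.$$

The sequence $s_J^2/(4J+3)$ is strictly decreasing, because

$$(2J+2)^2(4J+7)-(2J+3)^2(4J+3)=1 .$$

Its limit is $1/\pi$ by Wallis's formula. As $4J+3\ge2n-1$, the second inequality in (3.2) follows.

Suppose that $Q_X(1,1)=M_n$ and that the largest point $z$ has multiplicity $m<n$. By (A.5) and (3.2), $Q_X(1,1)$ remains equal to $M_n$ as $z$ moves left toward the next point. It is real analytic in $z$, so it also remains equal to $M_n$ as $z\to\infty$. In that limit $R_X$ becomes block diagonal, which gives $M_n\ge M_{n-m}+M_m$.

However, the terms $\binom{2j}{j}4^{-j}$ are strictly decreasing. The number $M_m$ is the sum of the first $\lceil m/2\rceil$ of them. The difference $M_n-M_{n-m}$ is a sum of at most $\lceil m/2\rceil$ of them, not including the first. Thus $M_n<M_{n-m}+M_m$, a contradiction.

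If $g=1$ has at least $n\ge1$ solutions counted with multiplicity, take $n$ of them as the design $X$. Since $Q_X(1,1)$ is the least squared RKHS norm of an interpolant of these data, $\|g\|^4\ge M_n^2>(2n-1)/\pi$. The predictor of the constant 1 from $D_n$ has squared norm $M_n\sim\sqrt{2n/\pi}$ and at least $n$ solutions, so $\pi/2$ is best possible. ■

### A.6. Proof of Proposition 4.1

We use the representation of a regularized inverse as an average over determinantal subsamples [11]. For any $n\times n$ matrix $B$, expansion in principal minors gives

$$\det(B+\delta I)=\sum_{A}\delta^{n-|A|}\det B_A .$$

Take $B=R_X+t\,g_Xf_X^T$ and differentiate at $t=0$. This yields

$$Q_{X,\delta}(f,g)=E\,Q_A(f,g),$$

where the random subset $A\subseteq X$ has probability $\delta^{n-|A|}\det R_A/\det(R_X+\delta I)$. Taking $B=sR_X$ shows that $|A|$ has the same generating function as $N$. The first two assertions follow by applying Theorems 2.1 and 3.1 to each $A$.

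For the last assertion, put $M_0=0$. By (3.2), $M_j\ge\sqrt{2/\pi}\,j/\sqrt{j+1}$ for all $j\ge0$. Apply Jensen's inequality to the convex function $(x+1)^{-1/2}$ under the probabilities $j\Pr(N=j)/\nu$. Since $EN^2\le\nu^2+\nu$,

$$E\,\frac{N}{\sqrt{N+1}}\ge\nu\Big(\frac{EN^2}{\nu}+1\Big)^{-1/2}\ge\frac{\nu}{\sqrt{\nu+2}} .\qquad ■$$

### A.7. Proof of Proposition 4.2

Let $X^{(1)},\dots,X^{(d)}$ be the factors of the design. The correlation matrix is a Kronecker product. For a polynomial $f=\sum_{\mathbf p}f_{\mathbf p}x^{\mathbf p}$, we therefore have

$$Q_X(f,f)=\sum_{\mathbf p,\mathbf q}f_{\mathbf p}f_{\mathbf q}\prod_{u=1}^dQ_{X^{(u)}}(x^{p_u},x^{q_u}).$$

By Theorem 3.1, each factor is at least the corresponding nonnegative factor for the derivative design. This proves the result for polynomials with nonnegative coefficients. The general case follows by passing to the limit along partial sums. ■
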